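\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{\bf Borrowing from Untrusted Sources Without Widening the Confidence Band: Guaranteed Coverage and Optimal Width for Treatment Effect Heterogeneity with Normal Site Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated analyses borrow from external sources to sharpen inference for a target population, but some sources may be biased by unknown amounts. We seek a simultaneous confidence band for a working structural model with $p$ coefficients that has at least its nominal coverage under every configuration of biases and, on every dataset, is no wider than the target-only Scheff\'e band. We construct such a band for $p\ge3$, any level above one half, and jointly normal site estimates with a known nondegenerate covariance. We then determine how much narrower it can be, for independent sites with proportional covariances when an unknown $s$ of the $K$ sources are transportable. For fixed $p$ and fixed source precision, the largest fraction of the squared width that can be removed with probability one half is of order $(s/K)^{2/p}$. As $p\to\infty$, this fraction is $(s/K)^{2/p}+o(1)$ if the relative variance of the sources vanishes. If that variance is bounded and $\log(K/s)=o(p)$, the fraction approaches the gain of an oracle who knows the transportable sources. One procedure attains all three results, and the matching bounds on volume cover regions of every shape. For fixed $p$ and $K$, coverage extends uniformly to asymptotically normal estimators, given a held-out covariance estimate and a vanishing random perturbation.
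\end{abstract}

\section{INTRODUCTION}

A single hospital or cohort rarely has enough patients to show how a treatment effect varies across subgroups. Targeted-federated learning adds summaries from other sites after reweighting them to the target population \cite{han,zhao}. Its main danger is negative transfer: a source whose effects differ from those of the target can make the analysis worse than the target-only analysis. Zhao et al.\ \cite{zhao} describe the heterogeneity of treatment effects (HTEs) by the coefficients of a working structural model. They screen each source with a bootstrap comparison against the target, and leave the theory of this step open. Their simulations show some undercoverage when sources are mildly biased.

For a single coefficient the difficulty is unavoidable. Without a bound on the biases, honest intervals cannot improve on the target-only rate \cite{chen,meng}. An HTE analysis, however, estimates a vector, and in three or more dimensions shrinkage can lower the total squared error whatever the biases are \cite{green,rosenman,wang,jing,yang}. George \cite{george} showed how to shrink toward several candidates at once; see also \cite{bhagwat}. These guarantees concern the risk of a point estimate, whereas clinical conclusions are drawn from confidence statements.

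Two lines of work address confidence regions. The first begins with Stein \cite{stein62}, Brown \cite{brown66} and Joshi \cite{joshi67}, and improves exactly on the usual confidence ball by favoring one point or one subspace. Hwang and Casella \cite{hc} proved domination for a recentered ball of unchanged radius. The smaller balls of \cite{ch,samworth} are supported by numerical or asymptotic evidence, and the exact smaller regions of \cite{shinozaki,tseng} are not balls. The second line constructs honest balls that adapt to many candidates \cite{li,baraud}. A recent preprint \cite{aux} finds the leading squared radius in high dimension when auxiliary estimates may be biased. To our knowledge, neither line provides a ball that exactly dominates the usual one and adapts optimally to many candidates. Nor do we know of a result giving the best possible gain as a function of their number.

We supply both in the normal model for the site estimates. For $p\ge3$, we convert an arbitrary normal-mixture prior into a confidence ball that has at least nominal coverage at every parameter value and is always smaller than the usual ball. Its radius is an explicit function of the marginal likelihood. With a prior formed from the sources, this yields simultaneous intervals for all subgroup effects, each shorter than its target-only counterpart. For independent sites with proportional covariances, we prove that the attainable reduction is governed by $(s/K)^{2/p}$ when $s$ of $K$ sources are transportable. No majority of the sources needs to be transportable, and $s$ need not be known.

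The construction has two parts. A very smooth shift of the center produces a small surplus of coverage, even far from the sources. That surplus then pays for the rare failures of a much stronger shift, which is used only near the sources. Both shifts come from positive solutions of a Schr\"odinger equation. The link between shrinkage and such differential relations is due to Brown \cite{brown71} and Stein \cite{stein81}, and the construction of positive solutions is classical \cite{simon}. We also use the sharp Sobolev inequality \cite{aubin,talenti}, the Gaussian splitting device of \cite{tian,leiner}, and the soft-covering argument of information theory \cite{cuff}.

Section \ref{sec:method} presents the method and its guarantees. Section \ref{sec:example} works through a multi-site trial, and Section \ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material.

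\section{METHODOLOGY}\label{sec:method}

\subsection{Basic setup}

There is a target site, indexed by $m=0$, and there are sources $m=1,\dots,K$. Let $Y(a)$ be the potential outcome under treatment $a\in\{0,1\}$ and let $\tilde{\mathbf X}$ be the effect modifiers. As in \cite{zhao}, a link $l$ and a vector $\eta(\tilde{\mathbf X},a)$ define the estimand $\beta_0\in\R^p$ through
\[
E\sum_{a\in\{0,1\}}\eta(\tilde{\mathbf X},a)\big[Y(a)-l^{-1}\{\eta(\tilde{\mathbf X},a)^\top\beta_0\}\big]=0,
\]
where the expectation is over the target population. Everything below applies equally to a subvector, such as the coefficients that involve treatment.

The target provides an estimate $\hat\beta_0$. Source $m$ provides an estimate $\hat\beta_m$, which is reweighted to the target and centered at some $\beta_m$. The source is \emph{transportable} if $\beta_m=\beta_0$, and $\cT$ denotes the unknown set of transportable sources.

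\medskip\noindent\textbf{Assumption 1} (Normal site estimates) The vector $(\hat\beta_0,\dots,\hat\beta_K)$ is normal with an unrestricted mean $(\beta_0,\dots,\beta_K)$ and a known positive definite covariance $\Omega$. Each matrix $\Gamma_m=\Cov(\hat\beta_0-\hat\beta_m,\hat\beta_0)$, $m\ge1$, is invertible.
\medskip

Assumption 1 is the large-sample description of doubly robust site estimators, and Section \ref{sec:extension} relaxes it. It allows correlation between sites, which arises because all of them use the target covariates. Invertibility of $\Gamma_m$ is automatic for independent sites. A source that violates it can be left out.

The correlation with the target is easily removed. With $\Sigma=\Var(\hat\beta_0)$, put
\begin{equation}\label{eq:white}
\theta=\Sigma^{-1/2}\beta_0,\qquad T=\Sigma^{-1/2}\hat\beta_0,\qquad U_m=T+\Sigma^{1/2}\Gamma_m^{-1}(\hat\beta_m-\hat\beta_0).
\end{equation}
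This linear map is invertible, $T\sim N(\theta,I_p)$, and $\Cov(U_m,T)=0$. Hence $U=(U_1,\dots,U_K)$ is independent of $T$. Moreover, $EU_m=\theta$ exactly when $m\in\cT$.

Throughout, $0<\alpha<1/2$ is fixed and $c^2$ is the $1-\alpha$ quantile of $\chi^2_p$. We write $\varphi_\gamma$ for the $N(0,\gamma I_p)$ density and $\varphi=\varphi_1$. The letter $C$ denotes positive constants that depend only on $\alpha$.

\subsection{Inference on heterogeneity without negative transfer}

The target-only region is $\cR_0=\{\beta:(\beta-\hat\beta_0)^\top\Sigma^{-1}(\beta-\hat\beta_0)\le c^2\}$. Its projections are the Scheff\'e intervals $e^\top\hat\beta_0\pm c(e^\top\Sigma e)^{1/2}$, $e\in\R^p$. Taking $e=\eta(\tilde{\mathbf x},1)-\eta(\tilde{\mathbf x},0)$ gives a simultaneous band for the treatment effect in the working model.

For any jointly measurable, possibly randomized region $\cR$, define the relative size
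\[
\varrho=\{\vol(\cR)/\vol(\cR_0)\}^{2/p}.
\]
If $\cR$ is a shifted and rescaled copy of $\cR_0$, then $\varrho$ is the squared ratio of the widths of the two bands. We call $\cR$ \emph{safe} if
\[
P(\beta_0\in\cR)\ge1-\alpha\ \text{ for all }(\beta_0,\dots,\beta_K),\qquad\text{and}\qquad \varrho\le1\ \text{ for all data}.
\]
An analyst who uses a safe region gives up neither coverage nor size by consulting the sources.

A screening rule returns to the target-only analysis when every source is rejected. This feature alone prevents a safe gain.

\begin{proposition}\label{prop:select}
Under Assumption 1, suppose that a safe region equals $\cR_0$ whenever $\min_{m\ge1}|\hat\beta_m-\hat\beta_0|$ exceeds a fixed finite threshold. Then $\varrho=1$ almost surely.
\end{proposition}

A screening rule that sometimes shrinks the region, and never enlarges it, must therefore undercover for some biases. A useful safe region has to keep responding to sources that are arbitrarily far away.

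\subsection{Construction and optimality}

\subsubsection{A confidence ball from an arbitrary prior}

Let $p\ge3$ and $0<\gamma\le1$. Let $\nu$ be a finite mixture of normal distributions on $\R^p$ with total mass in $(0,1]$. We regard $\nu$ as a working prior for $\theta$, with marginal density $f=\nu*\varphi$. Define
\begin{align}
\Lambda(x)&=(p-2)\min\{1,\ 2\pi e\,f(x)^{2/p}\},\notag\\
r^2(x)&=c^2-\max\big\{k_1p^{-3}\Lambda(x),\ (1-2\gamma)\Lambda(x)-k_2\gamma^{-2}\log p\big\}.\label{eq:radius}
\end{align}
The radius is small where the prior predicts the target estimate well.

To define the center, let $\mathcal G$ be the Newtonian kernel, that is, the fundamental solution of $-\Delta$. For a function $h\ge0$, put
\begin{equation}\label{eq:ground}
V_h=2\pi e(p-2)h^{2/p},\qquad \mathcal L_h\phi=\tfrac14\,\mathcal G*(V_h\phi),\qquad b_h=\nabla\log\sum_{j\ge0}\mathcal L_h^j1 .
\end{equation}
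Lemma \ref{lem:ground} shows that the series converges geometrically for the two functions $h$ that we use. Let $\psi$ be the probability density proportional to $e^{-|x|/c}$, and set
\[
d_1=k_0p^{-1/2}\,\psi*b_{\nu*\psi},\qquad d_2=\frac{2}{1+\gamma}\,\varphi_\gamma*b_f .
\]
The center is $\delta(x)=x+d_1(x)$ if the first term attains the maximum in \eqref{eq:radius}, and $\delta(x)=x+d_2(x)$ otherwise.

\begin{theorem}\label{thm:ball}
There are constants $k_0,k_1\in(0,1)$ and $k_2\ge1$, depending only on $\alpha$, with the following property. For all $p\ge3$, $\gamma$ and $\nu$ as above, $1<r(x)<c$ for every $x$, and for $T\sim N(\theta,I_p)$,
\[
P_\theta\{|\delta(T)-\theta|\le r(T)\}\ge1-\alpha\qquad\text{for every }\theta\in\R^p .
\]
\end{theorem}

The prior need not be correct in any sense. To read the formula, take $\nu=N(0,\tau I_p)$ with $p$ large and $\gamma=(\log p/p)^{1/3}$. If $T$ is typical of that prior, then $\Lambda(T)\approx p/(1+\tau)$ and $r^2(T)\approx p\tau/(1+\tau)$. To first order, the ball is then as small as the Bayesian credible ball.

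\subsubsection{The targeted-federated band}

From now on, $\gamma=(\log p/p)^{1/3}$. The following steps are all carried out at the target and need no further communication.

\medskip\noindent\textbf{Step 1:} Compute $T$ and $U$ from \eqref{eq:white}. For each nonempty $S\subset\{1,\dots,K\}$, let $\bar U_S$ be the generalized least squares estimate of a common mean of $\{U_m:m\in S\}$. Let $\Sigma_S$ be its covariance.

\noindent\textbf{Step 2:} Form $\nu=\sum_Sw_SN(\bar U_S,\Sigma_S)$, with fixed weights $w_S\ge0$ whose sum lies in $(0,1]$. The default is
\begin{equation}\label{eq:weights}
w_S=\Big\{j(j+1)\binom Kj\Big\}^{-1},\qquad j=|S| .
\end{equation}

\noindent\textbf{Step 3:} Compute $\delta$ and $r$ for this $\nu$. With $\hat\beta_F=\Sigma^{1/2}\delta(T)$, report
\[
\cR_F=\{\beta:(\beta-\hat\beta_F)^\top\Sigma^{-1}(\beta-\hat\beta_F)\le r^2(T)\},
\]
or equivalently the band $e^\top\hat\beta_F\pm r(T)(e^\top\Sigma e)^{1/2}$.

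\begin{theorem}\label{thm:band}
Under Assumption 1 with $p\ge3$, the region $\cR_F$ is safe. Fix $t>0$ and put
\[
g_\cT=\Big\{\sum_{\emptyset\ne S\subset\cT}w_S\det(I_p+\Sigma_S)^{-1/2}\Big\}^{2/p},\qquad g_{\cT,t}=g_\cT\exp\big(-2\sqrt{t/p}-2t/p\big).
\]
With probability at least $1-e^{-t}$, whatever the biases of the sources outside $\cT$,
\begin{equation}\label{eq:size}
1-\varrho\ \ge\ \max\Big\{\frac{g_{\cT,t}}{Cp^3},\ \ g_{\cT,t}-C\gamma\Big\}.
\end{equation}
\end{theorem}

An oracle who knew that $S$ is transportable would remove $(I_p+\Sigma_S)^{-1}$ from the covariance of $T$. The quantity $g_\cT$ is at least $w_S^{2/p}$ times the geometric mean of the eigenvalues of this reduction. The weights enter only through the power $2/p$, which makes the search over sources inexpensive.

\subsubsection{The best possible width}

\noindent\textbf{Assumption 2} (Independent sites) The site estimates are independent, and $\Var(\hat\beta_m)=\sigma^2\Sigma$ for $m\ge1$, where $\sigma>0$.
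\medskip

For $1\le s\le K$, let $G$ be the supremum of those $g\in[0,1]$ for which some safe region satisfies
\[
P(\varrho\le1-g)\ge1/2\qquad\text{whenever }|\cT|\ge s .
\]
Thus $G$ is the best median reduction that can be guaranteed. The competing regions may have any shape and may depend on $s$.

\begin{theorem}\label{thm:opt}
Let Assumptions 1 and 2 hold, and put $\kappa=K/s$ and $\ell=(2+\log\kappa)/p$. If $p\le2$, then $G=0$. If $p\ge3$, then
\begin{align}
\frac{\kappa^{-2/p}}{Cp^3(1+\sigma^2)}\ \le\ G\ &\le\ C\kappa^{-2/p},\label{eq:order}\\
\big|G-\kappa^{-2/p}\big|\ &\le\ \sigma^2+C\gamma,\label{eq:sharp}\\
\Big|G-\frac{s}{s+\sigma^2}\Big|\ &\le\ 3\sigma\sqrt\ell+2\ell+C\gamma .\label{eq:oracle}
\end{align}
All three lower bounds on $G$ are attained by $\cR_F$ with the weights \eqref{eq:weights}, which do not depend on $s$.
\end{theorem}

For fixed $p\ge3$ and $\sigma$, \eqref{eq:order} gives the exact order $(s/K)^{2/p}$ of the gain. For large $p$ and precise sources, \eqref{eq:sharp} gives its limiting value, uniformly in $K$. For bounded $\sigma$ and $\log\kappa=o(p)$, \eqref{eq:oracle} shows that the band is asymptotically as narrow as that of an oracle who is told $s$ transportable sources. For a fixed number of sources, we do not claim this leading-order radius as new (see \cite{baraud,aux}). What is added there is that the band is never wider than the target-only band.

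The upper bounds in \eqref{eq:sharp} and \eqref{eq:oracle} use coverage alone. In high dimension, therefore, requiring $\varrho\le1$ on every dataset costs nothing to first order in these two regimes. The case $p\le2$ follows from Joshi \cite{joshi69}. It explains why the gain belongs to simultaneous inference on HTEs and is unavailable for an average effect.

\subsection{Method extension}\label{sec:extension}

We now allow the site estimates to be only asymptotically normal. Let $p\ge3$ and $K$ be fixed, and let $n$ be the target sample size. Write $\hat\beta$ and $\beta(P)$ for the stacked estimates and their centers under $P\in\mathcal P$.

\medskip\noindent\textbf{Assumption 3} (Uniform normal approximation) For every $P\in\mathcal P$, the law of $\sqrt n\{\hat\beta-\beta(P)\}$ is within bounded-Lipschitz distance $\varepsilon_n\to0$ of $N(0,\Omega_P)$. The eigenvalues of $\Omega_P$ are uniformly bounded away from $0$ and $\infty$. A positive definite estimate $\hat\Omega$, independent of $\hat\beta$, is consistent for $\Omega_P$ uniformly over $\mathcal P$.
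\medskip

Independence can be arranged by estimating the covariance on a held-out fraction of the data. Choose $\zeta_n\to0$ with $\varepsilon_n/\zeta_n\to0$, and add independent $N(0,\zeta_n^2I/n)$ noise to $\hat\beta$. Then apply Steps 1--3 with covariance $\hat\Omega/n$. Leave out any source whose estimated $\Gamma_m$ is singular, and use the target-only region if no source with positive weight remains.

\begin{theorem}\label{thm:asym}
Under Assumption 3, $\liminf_n\inf_{P\in\mathcal P}P(\beta_0\in\cR_F)\ge1-\alpha$. The band is never wider than the target-only Scheff\'e band computed from $\hat\Omega/n$. The bound \eqref{eq:size}, computed from $\hat\Omega$ and the retained sources, holds with probability at least $1-e^{-t}-o(1)$, uniformly over $\mathcal P$.
\end{theorem}

The biases are unrestricted. In particular, the theorem covers biases of order $n^{-1/2}$, which a screening test cannot reliably detect.

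\section{APPLICATION TO A MULTI-SITE TRIAL}\label{sec:example}

Consider a trial with $J\ge2$ subgroups and two arms. The target enrolls $n_0$ patients in each subgroup and arm, and each source enrolls $n_1$. Outcomes are normal with a known common variance, and every site has its own cell means. The saturated working model has $p=2J$ coefficients. Assumptions 1 and 2 hold exactly, with $\sigma^2=n_0/n_1$.

The site estimates are sufficient here, so a region computed from pooled patient records is a randomized function of them. Theorem \ref{thm:opt} therefore also limits what full data sharing could achieve. Suppose that each source is four times as large as the target and that only one of them is transportable. If $J\to\infty$ with $\log K=o(J)$, the proposed band is at most $\sqrt{1/5}+o(1)\approx0.45$ times as wide as the target-only band, with probability tending to one. If no source is transportable, it retains its coverage and is still no wider.

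\section{DISCUSSION}\label{sec:discussion}

In the normal model with at least three coefficients, arbitrarily biased sources can be consulted with no loss of coverage and no increase in simultaneous width. Under independent sites with proportional covariances, the gain declines with the fraction of transportable sources only through the power $2/p$. Screening with a return to the target-only analysis cannot provide such a guarantee.

Several limitations remain. We have not optimized $k_0,k_1,k_2$, and for small $p$ our proof certifies only a very small numerical reduction. We report no simulations, and the center requires solving an integral equation in $p$ dimensions. The upper and lower bounds in \eqref{eq:order} differ by a factor of order $p^3$ for bounded $\sigma$. We have not found the exact limit of $G$ when the sources are both noisy and exponentially numerous. Our benchmark is the Scheff\'e band, and no claim is made about bands tailored to a short list of contrasts. Finally, as in \cite{zhao}, the target-only estimator must itself be valid.

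\begin{thebibliography}{99}\small
\bibitem{aubin} Aubin, T. (1976). Probl\`emes isop\'erim\'etriques et espaces de Sobolev. \emph{J. Differential Geom.} 11, 573--598.
\bibitem{baraud} Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32, 528--551.
\bibitem{bhagwat} Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.
\bibitem{brown66} Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.} 37, 1087--1136.
\bibitem{brown71} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\bibitem{ch} Casella, G. and Hwang, J. T. (1983). Empirical Bayes confidence sets for the mean of a multivariate normal distribution. \emph{J. Amer. Statist. Assoc.} 78, 688--698.
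\bibitem{chen} Chen, S., Zhang, B. and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.
\bibitem{cuff} Cuff, P. (2013). Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory} 59, 7071--7096.
\bibitem{george} George, E. I. (1986). Minimax multiple shrinkage estimation. \emph{Ann. Statist.} 14, 188--205.
\bibitem{green} Green, E. J. and Strawderman, W. E. (1991). A James--Stein type estimator for combining unbiased and possibly biased estimators. \emph{J. Amer. Statist. Assoc.} 86, 1001--1006.
\bibitem{han} Han, L., Hou, J., Cho, K., Duan, R. and Cai, T. (2021). Federated adaptive causal estimation (FACE) of target treatment effects. arXiv:2112.09313.
\bibitem{aux} \emph{Honest confidence balls with auxiliary data} (2026). arXiv:2612.13856.
\bibitem{hc} Hwang, J. T. and Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution. \emph{Ann. Statist.} 10, 868--881.
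\bibitem{jing} Jing, W., Chen, X., Duan, Y., Wang, K. and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.
\bibitem{joshi67} Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. \emph{Ann. Math. Statist.} 38, 1868--1875.
\bibitem{joshi69} Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. \emph{Ann. Math. Statist.} 40, 1042--1067.
\bibitem{lm} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\bibitem{leiner} Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120.
\bibitem{li} Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1001--1008.
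\bibitem{meng} Meng, X. and Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.
\bibitem{rosenman} Rosenman, E. T. R., Basse, G., Owen, A. B. and Baiocchi, M. (2023). Combining observational and experimental datasets using shrinkage estimators. \emph{Biometrics} 79, 2961--2973.
\bibitem{samworth} Samworth, R. (2005). Small confidence sets for the mean of a spherically symmetric distribution. \emph{J. R. Stat. Soc. B} 67, 343--361.
\bibitem{shinozaki} Shinozaki, N. (1989). Improved confidence sets for the mean of a multivariate normal distribution. \emph{Ann. Inst. Statist. Math.} 41, 331--346.
\bibitem{simon} Simon, B. (1982). Schr\"odinger semigroups. \emph{Bull. Amer. Math. Soc.} 7, 447--526.
\bibitem{stein62} Stein, C. (1962). Confidence sets for the mean of a multivariate normal distribution. \emph{J. R. Stat. Soc. B} 24, 265--296.
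\bibitem{stein81} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\bibitem{talenti} Talenti, G. (1976). Best constant in Sobolev inequality. \emph{Ann. Mat. Pura Appl.} 110, 353--372.
\bibitem{tian} Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46, 679--710.
\bibitem{tseng} Tseng, Y.-L. and Brown, L. D. (1997). Good exact confidence sets for a multivariate normal mean. \emph{Ann. Statist.} 25, 2228--2258.
\bibitem{wang} Wang, R. and Lin, X. (2026). Divide-and-shrink: an efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.
\bibitem{yang} Yang, Y., Dempsey, W. and Mukherjee, B. (2026). Data integration for estimating subgroup-specific conditional average treatment effects (CATEs) using coarsened external information in randomized trials. arXiv:2604.20667.
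\bibitem{zhao} Zhao, R., Falvey, J., Shi, X., Chinchilli, V. M. and Chen, C. (2025). A new targeted-federated learning framework for estimating heterogeneity of treatment effects: a robust framework with applications in aging cohorts. arXiv:2510.19243.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Preliminaries}

We work in the coordinates \eqref{eq:white} and write $Z=T-\theta$. Let $F$ be the distribution function of $|Z|$, so that $F(c)=1-\alpha$ and $F'(t)\propto t^{p-1}e^{-t^2/2}$. We use the following standard facts for $p\ge3$. The median of $\chi_p^2$ exceeds both $p-1$ and $9/4$, so $c^2>p-1$ and $c>3/2$. Every quantile of $F$ at a fixed level is within a constant of $\sqrt p$. By Stirling's formula and the identity $F''(t)/F'(t)=(p-1-t^2)/t$,
\begin{equation}\label{eq:chi}
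F'\le C\ \text{ everywhere},\qquad F'\ge1/C\ \text{ and }\ |F''|\le C\ \text{ on }[c-\tfrac12,c+\tfrac12].
\end{equation}
Since the remainder in Stirling's formula is decreasing, we also have
\begin{equation}\label{eq:stirling}
\Gamma(p/2)/\Gamma(p)\ge\sqrt2\,\{e/(2p)\}^{p/2}.
\end{equation}

\begin{lemma}\label{lem:ground}
Let $p\ge3$. Let $h\ge0$ be bounded, with $\int h\le1$ and $\int h^{2/p}<\infty$. Then the series in \eqref{eq:ground} converges geometrically in the uniform norm, $b_h$ is bounded and continuous, and, in the sense of distributions,
\begin{equation}\label{eq:riccati}
-\dv b_h=|b_h|^2+V_h/4 .
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscript $h$, and put $q=2p/(p-2)$ and $q'=2p/(p+2)$. The sharp Sobolev inequality \cite{aubin,talenti} states that
\[
\|\nabla\phi\|_2^2\ge\mathcal S_p\|\phi\|_q^2,\qquad \mathcal S_p=\pi p(p-2)\{\Gamma(p/2)/\Gamma(p)\}^{2/p}.
\]
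Its dual form is $\|\mathcal G*\phi\|_q\le\mathcal S_p^{-1}\|\phi\|_{q'}$. By \eqref{eq:stirling}, $\|V\|_{p/2}\le2\pi e(p-2)\le2^{-1/p}\,4\mathcal S_p$. H\"older's inequality then gives
\[
\|\mathcal L\phi\|_q\le(4\mathcal S_p)^{-1}\|V\|_{p/2}\|\phi\|_q\le2^{-1/p}\|\phi\|_q .
\]
Because $V\in L^1\cap L^\infty$, we have $\mathcal L1\in L^q\cap L^\infty$. Thus $\|\mathcal L^j1\|_q$ decays geometrically.

Split $\mathcal G$ into a part near the origin with $L^1$ norm at most $2/\|V\|_\infty$ and a remainder bounded by some $M<\infty$. Then
\[
\|\mathcal L\phi\|_\infty\le\tfrac12\|\phi\|_\infty+M\|V\|_{q'}\|\phi\|_q ,
\]
so $\|\mathcal L^j1\|_\infty$ also decays geometrically. The sum $u=\sum_j\mathcal L^j1$ is bounded, is at least $1$, and satisfies $u=1+\frac14\mathcal G*(Vu)$. Since $\nabla\mathcal G\in L^1+L^\infty$ and $Vu\in L^1\cap L^\infty$, the gradient $\nabla u$ is bounded and continuous. Finally, $-\Delta u=Vu/4$, and $\dv(\nabla u/u)=\Delta u/u-|\nabla u|^2/u^2$ gives \eqref{eq:riccati}.
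\end{proof}

Both $f$ and $\nu*\psi$ are bounded and have exponentially decaying tails, so the lemma applies to them.

\section{Proof of Theorem \ref{thm:ball}}

The bounds $1<r<c$ follow from $0<\Lambda\le p-2$ and $c^2>p-1$. We prove coverage in four steps.

\medskip\noindent\textbf{Step 1: Properties of the smooth shift.}
Write $\epsilon=k_0p^{-1/2}$, $b=b_{\nu*\psi}$ and $V=V_{\nu*\psi}$, and define
\[
H=\psi*(|b|^2+V/4).
\]
The kernel satisfies $|\nabla\psi|=\psi/c$ almost everywhere. The shift $d_1=\epsilon\,\psi*b$ is continuously differentiable. By \eqref{eq:riccati} and Jensen's inequality,
\begin{equation}\label{eq:d1}
\dv d_1=-\epsilon H,\qquad |d_1|\le\epsilon\sqrt H,\qquad \|\nabla d_1\|_{\rm op}\le\epsilon\sqrt H/c,\qquad H(x+z)\le e^{|z|/c}H(x).
\end{equation}
Also $H=-\dv(\psi*b)\le|\nabla\psi|*|b|\le\sqrt H/c$. Hence
\begin{equation}\label{eq:Hup}
H\le c^{-2}.
\end{equation}

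We next bound $H$ from below. The function $\log V$ is Lipschitz with constant $2/(pc)$, and $\int|x|\psi(x)\,dx=pc$. Jensen's inequality therefore gives $\psi*V\ge e^{-2}V$. The normalizing constant of $\psi$ is $\Gamma(p/2+1)/(p!\,\pi^{p/2}c^p)$, and $|x|/c\le(1+|x|^2)/2$. Together with \eqref{eq:stirling}, these facts give
\[
\frac{\psi(x)}{\varphi(x)}\ge e^{-1/2}\,\frac{2^{p/2}}{c^p}\cdot\frac{\Gamma(p/2)}{2\Gamma(p)}\ge(pc^2)^{-p/2}.
\]
Thus $\nu*\psi\ge(pc^2)^{-p/2}f$, and
\begin{equation}\label{eq:Hlow}
H\ge\frac{\Lambda}{4e^2pc^2}\ge\frac{\Lambda}{Cp^2}.
\end{equation}

\medskip\noindent\textbf{Step 2: The smooth shift creates a surplus of coverage.}
Consider the event
\[
\mathcal E=\{|Z+d_1(T)|^2\le c^2-\epsilon^2H(T)\}.
\]
We claim that, for a sufficiently small $k_0=k_0(\alpha)\le1/24$,
\begin{equation}\label{eq:surplus}
P_\theta(\mathcal E)\ge1-\alpha+\frac{H(\theta)}{Cp}\qquad\text{for every }\theta .
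\end{equation}
Fix $\theta$ and let $\mu=e\,\epsilon\sqrt{H(\theta)}$. By \eqref{eq:Hup}, $\mu\le1/12$. On the ball $\{|x-\theta|\le2c\}$, \eqref{eq:d1} gives
\[
|d_1|\le\mu,\qquad \|\nabla d_1\|_{\rm op}\le\mu/c,\qquad \epsilon^2H\le\mu^2 .
\]
For a unit vector $\omega$ and $0\le t\le2c$, let $a_\omega(t)=\omega^\top d_1(\theta+t\omega)$. Then
\[
|t\omega+d_1(\theta+t\omega)|^2\le\{t+a_\omega(t)\}^2+\mu^2 .
\]
Since $(c-2\mu^2/c)^2\le c^2-2\mu^2$, the event $\mathcal E$ occurs at $Z=t\omega$ whenever
\begin{equation}\label{eq:ray}
|t+a_\omega(t)|\le c-2\mu^2/c .
\end{equation}
Put $t_\omega=c-a_\omega(c)-4\mu^2/c$, so that $|t_\omega-c|\le2\mu$. Because $|a_\omega'|\le\mu/c<1$, the function $t+a_\omega(t)$ is increasing. It starts at a value of at least $-\mu$, and
\[
t_\omega+a_\omega(t_\omega)\le c-4\mu^2/c+2\mu\cdot\mu/c=c-2\mu^2/c .
\]
Thus \eqref{eq:ray} holds for all $t\in[0,t_\omega]$.

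The direction of $Z$ is uniform and independent of $|Z|$. By Taylor's theorem and \eqref{eq:chi},
\[
P_\theta(\mathcal E)\ge E_\omega F(t_\omega)\ge1-\alpha-F'(c)\,E_\omega a_\omega(c)-C\mu^2 .
\]
By the divergence theorem, $E_\omega a_\omega(c)$ is $c/p$ times the average of $\dv d_1$ over $\{|x-\theta|\le c\}$. By \eqref{eq:d1}, it is therefore at most $-c\epsilon H(\theta)/(ep)$. Consequently,
\[
P_\theta(\mathcal E)\ge1-\alpha+\Big(\frac{\epsilon}{C\sqrt p}-C\epsilon^2\Big)H(\theta)=1-\alpha+\Big(\frac{k_0}{C}-Ck_0^2\Big)\frac{H(\theta)}{p},
\]
where $C$ does not depend on $k_0$. Choosing $k_0$ small proves \eqref{eq:surplus}.

With $k_0$ now fixed, \eqref{eq:Hlow} allows us to choose $k_1=k_1(\alpha)\in(0,1)$ so that
\begin{equation}\label{eq:k1}
\epsilon^2H\ge k_1p^{-3}\Lambda .
\end{equation}

\medskip\noindent\textbf{Step 3: The strong shift rarely fails.}
Define
\[
D=|Z+d_2(T)|^2-|Z|^2+(1-2\gamma)\Lambda(T).
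\]
We claim that
\begin{equation}\label{eq:tail}
P_\theta(D>y)\le e^{-\gamma^2y/4}\qquad\text{for all }\theta\text{ and }y\ge0 .
\end{equation}
Let $B=2b_f/(1+\gamma)$, so that $d_2=\varphi_\gamma*B$. By \eqref{eq:riccati},
\begin{equation}\label{eq:B}
|B|^2+\frac{V_f}{1+\gamma}=-2\dv B-\gamma|B|^2 .
\end{equation}
Let $Z'\sim N(0,I_p)$ be independent of $Z$. The function $\log f(x)+|x|^2/2$ is convex, because it is a log-Laplace transform plus a constant. Hence $E\log f(x+\sqrt\gamma Z')\ge\log f(x)-\gamma p/2$. Jensen's inequality gives $\varphi_\gamma*V_f\ge e^{-\gamma}V_f$, and so
\[
\frac{\varphi_\gamma*V_f}{1+\gamma}\ge(1-2\gamma)\Lambda .
\]
In the next display, all functions are evaluated at $T'=T+\sqrt\gamma Z'$, and $E'$ averages over $Z'$ only. We use Jensen's inequality, then \eqref{eq:B}, and then Gaussian integration by parts in $Z'$:
\begin{align*}
D&\le E'\Big[2Z^\top B+|B|^2+\frac{V_f}{1+\gamma}\Big]\\
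&=E'\big[2Z^\top B-2\dv B-\gamma|B|^2\big]=E'\big[2W^\top B-\gamma|B|^2\big],
\end{align*}
where $W=Z-Z'/\sqrt\gamma$. Integration by parts is valid because $B$ and its divergence are bounded. The vector $W$ has law $N(0,(1+1/\gamma)I_p)$ and is independent of $T'$. With $\lambda=\gamma^2/4$, Jensen's inequality and conditioning on $T'$ give
\[
E_\theta e^{\lambda D}\le E_\theta\exp\big[\{2\lambda^2(1+1/\gamma)-\lambda\gamma\}\,|B(T')|^2\big]\le1,
\]
since $\gamma\le1$. Markov's inequality proves \eqref{eq:tail}.

\medskip\noindent\textbf{Step 4: The surplus pays for the failures.}
Set $y=k_2\gamma^{-2}\log p-1\ge0$. On $\mathcal E$, \eqref{eq:d1} and \eqref{eq:Hup} give $|Z|\le c+\epsilon/c$. In particular, $|Z|\le2c$ and $|Z|^2\le c^2+1$.

If the procedure uses $d_1$ at $T$, then $\mathcal E$ implies coverage, by \eqref{eq:k1}. If it uses $d_2$, then $\mathcal E\cap\{D\le y\}$ implies coverage, because
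\[
|Z+d_2(T)|^2\le c^2+1+y-(1-2\gamma)\Lambda(T)=r^2(T).
\]
The procedure uses $d_2$ only at points where $\Lambda>1$. There are two cases.

Suppose first that $\Lambda\le1$ throughout $\{|x-\theta|\le2c\}$. Then $d_1$ is used whenever $\mathcal E$ occurs, and the coverage is at least $P_\theta(\mathcal E)\ge1-\alpha$.

Suppose instead that $\Lambda(x)>1$ for some $x$ in that ball. By \eqref{eq:d1} and \eqref{eq:Hlow}, $H(\theta)\ge e^{-2}H(x)\ge1/(Cp^2)$. By \eqref{eq:surplus} and \eqref{eq:tail}, the coverage is at least
\[
P_\theta(\mathcal E)-P_\theta(D>y)\ge1-\alpha+\frac1{Cp^3}-e^{1/4}p^{-k_2/4}.
\]
For a sufficiently large $k_2=k_2(\alpha)$, this is at least $1-\alpha$ for every $p\ge3$. \qed

\section{Proof of Theorem \ref{thm:band}}

Conditionally on $U$, the measure $\nu$ is fixed and $T\sim N(\theta,I_p)$. Theorem \ref{thm:ball} gives coverage and $\varrho=r^2(T)/c^2<1$. The procedure is measurable in $U$ because it is built from convergent series of integrals.

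If $g_\cT=0$, \eqref{eq:size} is immediate, so assume $g_\cT>0$. For nonempty $S\subset\cT$,
\[
Q_S=(T-\bar U_S)^\top(I_p+\Sigma_S)^{-1}(T-\bar U_S)\sim\chi_p^2 .
\]
Let $\bar Q$ be the average of these variables with weights proportional to $w_S\det(I_p+\Sigma_S)^{-1/2}$. Keep only the terms of $f$ with $S\subset\cT$ and apply Jensen's inequality. This gives
\[
f(T)\ge(2\pi)^{-p/2}g_\cT^{p/2}e^{-\bar Q/2},\qquad\text{that is,}\qquad 2\pi e\,f(T)^{2/p}\ge g_\cT\,e^{1-\bar Q/p}.
\]
By convexity, the moment generating function of $\bar Q$ is at most that of $\chi_p^2$. The Chernoff bound for $\chi^2_p$ \cite[Lemma 1]{lm} therefore yields
\[
P(\bar Q>p+2\sqrt{pt}+2t)\le e^{-t}.
\]
Outside this event, $\Lambda(T)\ge(p-2)g_{\cT,t}$, because $g_{\cT,t}\le1$. Now substitute into \eqref{eq:radius}. The relations $\gamma^{-2}\log p=\gamma p$, $\Lambda\le p$, $p-1<c^2\le p+C\sqrt p$ and $p^{-1/2}\le\gamma$ give \eqref{eq:size}. \qed

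\section{Proof of Theorem \ref{thm:opt}}

Under Assumption 2, the $U_m$ are independent with covariance $\sigma^2I_p$. Any external randomization is included in $U$.

\subsection{The case $p\le2$}

Joshi \cite{joshi69} proved the following for $T\sim N(\theta,I_p)$ with $p\le2$. Suppose that a possibly randomized confidence procedure has coverage at least $1-\alpha$, and expected volume at most that of the usual ball, at every $\theta$. Then it agrees with the usual ball for almost every pair $(T,\theta)$.

Fix the source means and regard $U$ as a randomization. A safe region meets Joshi's conditions, so $\varrho=1$ almost surely. Hence $G=0$.

\subsection{Lower bounds on $G$}

Let $p\ge3$. Theorem \ref{thm:band} with $t=\log2$ shows that, with probability at least $1/2$,
\[
1-\varrho\ge\max\{g_\cT/(Cp^3),\ g_\cT-C\gamma\}.
\]
Here $\Sigma_S=\sigma^2I_p/|S|$. If $|\cT|\ge s$ and $1\le j\le s$, the subsets of size $j$ alone give
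\[
g_\cT\ge\frac{j}{j+\sigma^2}\left\{\frac{\binom sj}{j(j+1)\binom Kj}\right\}^{2/p}.
\]
The choice $j=1$ yields $g_\cT\ge(2\kappa)^{-2/p}/(1+\sigma^2)\ge\kappa^{-2/p}-\sigma^2-2/p$. This proves the lower bounds in \eqref{eq:order} and \eqref{eq:sharp}.

For general $j$, we have $\binom sj/\binom Kj\ge(e\kappa)^{-j}$ and $j(j+1)\le e^j$. Hence $g_\cT\ge e^{-2j\ell}j/(j+\sigma^2)$. Take $j=\min\{s,\lceil\sigma/\sqrt\ell\,\rceil\}$. Then
\[
\frac j{j+\sigma^2}\ge\frac s{s+\sigma^2}-\sigma\sqrt\ell,\qquad 2j\ell\le2\sigma\sqrt\ell+2\ell,
\]
which proves the lower bound in \eqref{eq:oracle}.

\subsection{Upper bounds on $G$}

Put $\alpha'=(\alpha+1/2)/2$, so that $\alpha<\alpha'<1/2$.

\begin{lemma}\label{lem:bayes}
Let $p\ge3$ and let $\cR$ be safe. Suppose that, under some prior on the site means, the posterior of $\theta$ is normal with covariance $vI_p$, where $0<v<1$. If $P(\varrho\le1-g)\ge\alpha'$ under that prior, then
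\[
g\le1-v+C\min\{p^{-1/2},\,1-v\}.
\]
The bound $g\le1-v+Cp^{-1/2}$ requires only the coverage of $\cR$.
\end{lemma}

\begin{proof}
Among sets of a given volume, a ball about the posterior mean has the largest posterior probability. Thus $\cR$ has posterior probability at most $F(c\sqrt{\varrho/v})$. Put $c_+=c/\sqrt v$ and $c_-=c\sqrt{(1-g)/v}$. Averaging the coverage over the prior gives
\begin{equation}\label{eq:avg}
F(c)\le\alpha'F(c_-)+(1-\alpha')F(c_+).
\end{equation}
Replace $F(c_+)$ by $1$, which needs no upper bound on $\varrho$. We obtain $F(c_-)\ge1-\alpha/\alpha'$, and hence $c-c_-\le C$.

If $c_-<c$, this bound and \eqref{eq:chi} give $F(c)-F(c_-)\ge(c-c_-)/C$. Also $F(c_+)-F(c)\le C(c_+-c)$. By \eqref{eq:avg}, it follows in all cases that
\[
(c-c_-)_+\le C\min\{1,\,c_+-c\}.
\]
Finally, $1-g=vc_-^2/c^2\ge v-2v(c-c_-)_+/c$, and $v(c_+-c)/c=\sqrt v-v\le1-v$.
\end{proof}

Now suppose that a safe region satisfies $P(\varrho\le1-g)\ge1/2$ whenever $|\cT|\ge s$.

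\medskip\noindent\textbf{The oracle bound.}
Let $\theta\sim N(0,\tau I_p)$. Give the first $s$ sources mean $\theta$ and the others mean $0$. Lemma \ref{lem:bayes} applies with $v=(1/\tau+1+s/\sigma^2)^{-1}$. Letting $\tau\to\infty$ gives $g\le s/(s+\sigma^2)+Cp^{-1/2}$. This completes the proof of \eqref{eq:oracle}.

\medskip\noindent\textbf{The cost of not knowing the transportable sources.}
Let $N=\lfloor\kappa\rfloor\ge\kappa/2$. Choose $M=M(\alpha)\ge1$ so large that $M^{-2}+e^{-M/2}\le1/2-\alpha'$. If $\log N\le2M\sqrt p$, then $\kappa^{-2/p}\ge\max\{1/C,\,1-Cp^{-1/2}\}$, and the remaining claims follow from $g\le1$. Otherwise, define $\tau>0$ by
\[
\tfrac p2\log(1+\tau)=\log N-2M\sqrt p .
\]

Draw $\xi_1,\dots,\xi_N$ independently from $N(0,\tau I_p)$, and put $L(\xi,x)=\varphi(x-\xi)/\varphi_{1+\tau}(x)$. Under the joint law of $(\xi_1,\xi_1+Z)$, the variable $\log L$ has mean $\frac p2\log(1+\tau)$ and variance $p\tau/(1+\tau)\le p$. Split $L$ at the level $\lambda=Ne^{-M\sqrt p}$. Bound the part above $\lambda$ by its mean and the part below $\lambda$ by its variance, using $E_\xi L(\xi,x)=1$. For the total variation distance $d_{\rm TV}$, this gives
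\[
E\,d_{\rm TV}\Big(\frac1N\sum_{i=1}^NN(\xi_i,I_p),\ N(0,(1+\tau)I_p)\Big)\le P(L>\lambda)+\frac12\sqrt{\frac\lambda N}\le M^{-2}+e^{-M/2},
\]
where the last step uses Chebyshev's inequality. Fix points $\xi_1,\dots,\xi_N$ for which the distance is at most $1/2-\alpha'$.

Assign each $\xi_i$ as the mean of $s$ sources, and give any remaining sources mean $0$. This fixes the law of $U$. If $\theta$ is uniform on the $\xi_i$, at least $s$ sources are always transportable, so $P(\varrho\le1-g)\ge1/2$.

Now keep the source means and draw $\theta$ from $N(0,\tau I_p)$ instead. The law of $(T,U)$ changes by at most $1/2-\alpha'$ in total variation, so $P(\varrho\le1-g)\ge\alpha'$. Under this prior $U$ carries no information about $\theta$, and the posterior is normal with $v=\tau/(1+\tau)$. Moreover,
\[
1-v=N^{-2/p}e^{4M/\sqrt p}\le\kappa^{-2/p}(1+Cp^{-1/2}).
\]
Lemma \ref{lem:bayes} gives
\[
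g\le\kappa^{-2/p}+C\min\{p^{-1/2},\,\kappa^{-2/p}\}.
\]
This proves the upper bounds in \eqref{eq:order} and \eqref{eq:sharp}. \qed

\section{Proofs of Proposition \ref{prop:select} and Theorem \ref{thm:asym}}

\begin{proof}[Proof of Proposition \ref{prop:select}]
By \eqref{eq:white}, the region is the usual ball unless $T\in\mathcal N(U)$, where $\mathcal N(U)$ is a union of $K$ balls of a fixed radius. Fix the means of $U$ and let $\theta$ vary. Since $\mathcal N(U)$ has bounded volume, Fubini's theorem gives
\begin{align*}
0&\le\int\{P_\theta(\theta\in\cR)-(1-\alpha)\}\,d\theta\\
&=E_U\int_{\mathcal N(U)}\Big\{\int_{\cR(x,U)}\varphi(x-\theta)\,d\theta-F(c)\Big\}\,dx\\
&\le E_U\int_{\mathcal N(U)}\big\{F\big(c\sqrt{\varrho(x,U)}\big)-F(c)\big\}\,dx .
\end{align*}
The last integrand is nonpositive, and it is negative wherever $\varrho<1$. Hence $\varrho=1$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asym}]
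Let $Z''$ be standard normal in $\R^{p(K+1)}$. For any measurable set $\mathcal A$, the function $z\mapsto P(z+\zeta_nZ''\in\mathcal A)$ is bounded by $1$ and is $\zeta_n^{-1}$-Lipschitz. The perturbed and rescaled estimation error is therefore within $O(\varepsilon_n/\zeta_n)$ of $N(0,\Omega_P+\zeta_n^2I)$ in total variation.

Condition on $\hat\Omega$, which is independent of that error. By the eigenvalue bounds and consistency, the total variation distance between $N(0,\Omega_P+\zeta_n^2I)$ and $N(0,\hat\Omega)$ tends to zero in probability, uniformly over $\mathcal P$. These distances do not involve $\beta(P)$.

For the retained sources, the normal model with covariance $\hat\Omega/n$ satisfies Assumption 1, so Theorem \ref{thm:band} applies to it. Every probability statement transfers to the actual estimates with an error of $o(1)$, uniformly over $\mathcal P$. The statement about width holds by construction.
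\end{proof}

\end{document}
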